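# THE PROXIMAL SUBGRADIENT FORMULA WITHOUT REFLEXIVITY, FOR GENERIC LINEAR TILTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Loewen proved the proximal subgradient formula in reflexive spaces with a Fréchet differentiable, locally uniformly convex norm. In nonreflexive spaces it fails even for linear functions. We restore it in separable spaces by adding a generic linear functional $p$, which merely translates the generalized gradient. Every separable Banach space has one equivalent Gâteaux differentiable norm such that, for each lower semicontinuous $V$ and all $p$ outside a $\sigma$-porous set depending on $V$, the formula holds for $V+p$ wherever $V$ is finite. A separable space has this property under *every* equivalent Gâteaux differentiable norm, with a meagre exceptional set, if and only if it has the Radon–Nikodým property.

The proximal subgradient formula recovers Clarke's generalized gradient of a lower semicontinuous function $V$ from the balls that touch its epigraph from below. Rockafellar [15] found it in $\mathbf R^n$. Borwein and Strojwas [6] carried it to reflexive spaces with the help of all smooth renormings, and Loewen [12] showed that one Fréchet differentiable, locally uniformly convex norm is enough. Reflexivity looks like a final barrier, because no ball touches the epigraph of a functional that does not attain its norm.

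This paper passes that barrier by replacing $V$ with $V+p$ for a generic $p\in X^*$. No information is lost, since $\partial(V+p)=\partial V+p$. We prove

$$\partial V(x)+p=\overline{\mathrm{co}}^{\,*}\big[\hat\partial(V+p)(x)+\hat\partial^\infty(V+p)(x)\big]$$

simultaneously at all points where $V$ is finite, in three situations:

- $X$ is any separable Banach space, with a suitable Gâteaux differentiable norm that does not depend on $V$, and $p$ avoids a $\sigma$-porous set;
- $X$ is separable with the Radon–Nikodým property (RNP), its norm is Gâteaux differentiable, and $p$ avoids a meagre set;
- $X$ is reflexive, its norm is Kadec and Gâteaux differentiable, and $p$ is arbitrary.

The first case covers $c_0$, $L^1[0,1]$ and $C[0,1]$. The third is close to known results [3, 10] and is included so that our theorem contains Loewen's. We also show that the tilt, the separability, and (in the second case) the RNP cannot be omitted.

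Section 1 fixes notation and describes earlier work. Section 2 contains the results.

## 1. **Introduction.**

Let $X\ne\{0\}$ be a real Banach space. Give $Z=X\times\mathbf R$ the norm $n(x,r)=(\|x\|^2+r^2)^{1/2}$, and put $e=(0,1)$. A norm is *smooth* if it is Gâteaux differentiable away from the origin. It is *Kadec* if weak and norm convergence of sequences agree on its unit sphere. Both properties pass from $X$ to $Z$.

DEFINITION 1.1. *Let $E\subset Z$ be closed, with distance function $d_E$. A vector $v\neq0$ is perpendicular to $E$ at $c\in E$ if $d_E(c+v)=n(v)$. The proximal normal cone $PN_E(c)$ consists of $0$ and all $\lambda\xi$ with $\lambda\ge0$ and $\xi\in\partial n(v)$ for some such $v$.*

Suppose $E=\operatorname{epi}W$, where $W:X\to\mathbf R\cup\{\pm\infty\}$ is lower semicontinuous. Call $\xi\in PN_E(c)$ *non-horizontal* if $\xi(e)<0$. In that case $v$ has negative last coordinate, so $n(v+se)<n(v)$ and $c-se\notin E$ for small $s>0$. Thus non-horizontal normals occur only on the graph of $W$.

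We shall use Ioffe's approximate subdifferential [9] in the following form. A functional $\xi$ belongs to $\partial_a d_E(z_0)$ if, for every finite-dimensional subspace $L\subset Z$ and every $\epsilon>0$, there are $z_1$ with $n(z_1-z_0)<\epsilon$ and $t>0$ such that

$$d_E(z_1+k)\ge d_E(z_1)+\xi(k)-\epsilon n(k)\qquad(k\in L,\ n(k)\le t).\tag{1.1}$$

Such a $\xi$ has norm at most one. For $z_0\in E$, the *nucleus of the approximate normal cone* and Clarke's normal cone are, respectively,

$$\tilde N_E(z_0)=\bigcup_{\lambda\ge0}\lambda\,\partial_a d_E(z_0),\qquad N_E(z_0)=\overline{\mathrm{co}}^{\,*}\tilde N_E(z_0);\tag{1.2}$$

see [8, 9]. For $z_0=(x,W(x))$, Clarke's generalized gradient and its asymptotic counterpart are

$$\partial W(x)=\{\zeta:(\zeta,-1)\in N_E(z_0)\},\qquad \partial^\infty W(x)=\{\zeta:(\zeta,0)\in N_E(z_0)\}.\tag{1.3}$$

Clarke's cone is covariant under linear isomorphisms. Hence $\partial(V+p)=\partial V+p$ and $\partial^\infty(V+p)=\partial^\infty V$.

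Earlier extensions of proximal analysis are of two kinds. The first keeps the perpendiculars and treats arbitrary closed sets in reflexive spaces. Borwein and Giles [3] proved the proximal normal formula for smooth Kadec norms, and Ioffe [10] related limits of proximal normals to the approximate normal cone. The second kind reaches nonreflexive spaces by abandoning perpendiculars. Mordukhovich and Shao [13] use Fréchet subgradients in Asplund spaces. Borwein and Ioffe [4] and Ivanov [11], building on [5], use derivatives of arbitrary smooth minorants of controlled Lipschitz rank. Our result shows that in separable spaces, after one tilt, all these minorants can be replaced by the balls of a single norm.

Several ingredients are borrowed. Lowering a ball in order to avoid horizontal normals is the device of [15, 12], and testing on finite-dimensional subspaces is Ioffe's. Borwein and Fitzpatrick [1] used the RNP to find nearest points to bounded sets. Isolating a vertex of the unit ball by a small linear perturbation comes from the theory of norm-attaining operators [16].

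## 2. **The proximal subgradient formula.**

We first describe the norm to be used on a general separable space.

DEFINITION 2.1. *An $\alpha$-system consists of bounded countable families $(x_i)\subset X$ and $(x_i^*)\subset X^*$ such that the closed absolutely convex hull of the $x_i$ is a neighbourhood of $0$ and, for some $\alpha\in[0,1)$,*

$$x_i^*(x_i)=1,\qquad |x_j^*(x_i)|\le\alpha\quad(i\ne j).$$

*Given such a system and a bounded operator $T:\ell_2\to X$ with dense range, the associated smoothed $\alpha$-norm is defined by*

$$\|x\|^2=\inf\Big\{|a|^2+\|b\|_1^2:\ a\in\ell_2,\ b\in\ell_1,\ x=Ta+\sum b_ix_i\Big\}.\tag{2.1}$$

Schachermayer [16] proved that every weakly compactly generated space can be renormed to have property $\alpha$. In particular, every separable Banach space has an $\alpha$-system, and it clearly admits an operator $T$. Formula (2.1) defines an equivalent norm, whose dual norm is given by

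$$\|q\|^2=|T^*q|^2+\sup_i q(x_i)^2 .\tag{2.2}$$

Since $T^*$ is injective, the dual norm is strictly convex, so (2.1) is smooth.

Our three hypotheses are as follows.

(A) $X$ is separable and carries a smoothed $\alpha$-norm.

(B) $X$ is separable and has the RNP.

(C) $X$ is reflexive and its norm is Kadec.

We need two known existence results.

THEOREM 2.2. (a) (Stegall [17]; see [14, Chapter 5].) *Let $Y$ have the RNP, and let $F:Y\to\mathbf R\cup\{+\infty\}$ be proper and lower semicontinuous, with $F-\lambda\|\cdot\|$ bounded below for some $\lambda>0$. Then $F+f$ attains its minimum for all $f$ in a residual subset of $\{f\in Y^*:\|f\|<\lambda\}$.*

(b) ([5, 1]; see [2, §1.2].) *A Lipschitz function on a reflexive space has Fréchet subgradients at a dense set of points. If the norm is also Kadec, $E$ is closed, and $d_E$ has a Fréchet subgradient at $w\notin E$, then $w$ has a nearest point in $E$.*

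Fix a lower semicontinuous $V:X\to\mathbf R\cup\{\pm\infty\}$ and write $E_p=\operatorname{epi}(V+p)$. We shall find normals by moving the centre of a ball over a compact cylinder, with a small reward for lowering it.

DEFINITION 2.3. *A test consists of a point $z\in Z$, a finite-dimensional subspace $L\subset Z$, a functional $\chi\in L^*$, and positive numbers $\epsilon,\eta,\rho,t,\delta$ with $t,\delta\le\rho$. Put*

$$K=\{(k,\tau)\in L\times[0,\rho]:n(k)\le t\},\qquad \Sigma=\{(k,\tau)\in K:n(k)=t\text{ or }\tau=\rho\},$$

$$\phi(s)=(s^2+\delta^2)^{1/2},\qquad\psi(k,\tau)=\epsilon n(k)-\chi(k)-\eta\tau,$$

*and, for a nonempty closed epigraph $E$,*

$$J(y;k,\tau)=\phi\big(d_E(y+k-\tau e)\big)+\psi(k,\tau).$$

*The test applies to $E$ if*

$$d_E(z)<\rho\quad\text{and}\quad\min_\Sigma J(z;\cdot)>J(z;0,0).\tag{2.3}$$

*The set $E$ passes the test if there are $c\in E$ and $\xi\in PN_E(c)$ with*

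$$n(c-z)<8\rho,\qquad\|\xi\|\le2,\qquad\xi(e)<0,\qquad\|\xi|_L-\chi\|\le2\epsilon.\tag{2.4}$$

*The failure set of the test consists of all $p\in X^*$ such that the test applies to $E_p$ but $E_p$ does not pass it.*

LEMMA 2.4. *The failure set of any test is empty under (C) and meagre under (B).*

PROOF. Let $g(w)=\min_K[\phi(n(w+k-\tau e))+\psi(k,\tau)]$. This function is Lipschitz, has bounded sublevel sets, and does not depend on $p$. Suppose the test applies to $E=E_p$, and put

$$G(y)=\inf_{c\in E}g(y-c)=\min_K J(y;\cdot).\tag{2.5}$$

Choose an open ball $U$ about $z$, of radius at most $\rho$, such that (2.3) holds with any $y\in U$ in place of $z$.

*Step 1: if the infimum in (2.5) is attained for some $y\in U$, then $E$ passes.* Let $c$ attain it, let $(k,\tau)$ attain $g(y-c)$, and put $v=y+k-\tau e-c$. Then

$$G(y)=\phi(n(v))+\psi(k,\tau)\ge J(y;k,\tau)\ge G(y).$$

Hence $n(v)=d_E(c+v)<3\rho$. Also $(k,\tau)$ minimizes $J(y;\cdot)$, so $(k,\tau)\notin\Sigma$.

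The problem defining $g(y-c)$ is convex, and only its constraint $\tau\ge0$ can be active. Its optimality condition gives $\xi\in\phi'(n(v))\,\partial n(v)$ with

$$\|\xi|_L-\chi\|\le\epsilon,\qquad-\xi(e)\ge\eta .$$

Since $\phi'(0)=0$ and $\xi\neq0$, we have $v\ne0$. Thus $\xi\in PN_E(c)$. Finally $\|\xi\|<1$ and $n(c-z)<6\rho$, so (2.4) holds.

*Step 2: case (C).* By Theorem 2.2(b), $G$ has a Fréchet subgradient at some $y\in U$. Let $(k,\tau)$ minimize $J(y;\cdot)$ and put $w=y+k-\tau e$. Because

$$G(y+h)-G(y)\le\phi(d_E(w+h))-\phi(d_E(w))\qquad(h\in Z),$$

either $w\in E$ or $d_E$ has a Fréchet subgradient at $w$. In both cases $w$ has a nearest point $c\in E$. This point attains the infimum in (2.5), and Step 1 applies.

*Step 3: case (B).* Fix $x\in X$ and $\gamma\in\mathbf R$, and let $Q_\gamma=\{g\le\gamma\}$. The set $(x,0)-Q_\gamma$ is closed and bounded. So its projection $P$ to $X$ is closed and bounded, and

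$$u(x')=\max\{r:(x',r)\in(x,0)-Q_\gamma\}$$

is bounded and upper semicontinuous on $P$. We have

$$\{r:(x,r)\in E_p+Q_\gamma\}=\{r:r\ge(V-u+p)(x')\text{ for some }x'\in P\}.\tag{2.6}$$

If $\inf_P(V-u)=\pm\infty$, this set is $\emptyset$ or $\mathbf R$ for every $p$. Otherwise extend $V-u$ by $+\infty$ off $P$. Theorem 2.2(a) applies with every $\lambda$, and shows that (2.6) is a closed half-line for a residual set of $p$.

Let $X_0\subset X$ be countable and dense. For all $p$ outside a meagre set, (2.6) is closed for every $x\in X_0$ and every rational $\gamma$. Take such a $p$, and suppose the test applies to $E_p$.

If $y\in U$ and $(k,\tau)$ minimizes $J(y;\cdot)$, then $\tau<\rho$. So for small $s>0$,

$$G(y+se)\le J(y+se;k,\tau+s)=G(y)-\eta s.$$

We can therefore find a segment $\{x\}\times[r_1,r_2]\subset U$ with $x\in X_0$, and a rational $\gamma$ with $G(x,r_2)<\gamma<G(x,r_1)$. Let $r$ be the largest point of $[r_1,r_2]$ at which $G(x,r)=\gamma$. For $r'\in(r,r_2]$ we have $G(x,r')<\gamma$, so $(x,r')\in E_p+Q_\gamma$. As (2.6) is closed, $(x,r)\in E_p+Q_\gamma$. Thus the infimum in (2.5) is attained at $y=(x,r)$, and Step 1 finishes the proof. ∎

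Under (A) we do not solve (2.5) itself. We lift it to a space with the RNP and solve a linear perturbation of the lifted problem. That perturbation need not come from $X^*$, but on a small ball it can be absorbed by tilting towards a single $x_j^*$.

Call $\mathcal F\subset X^*$ *porous* if there is $\omega>0$ such that, for each $p\in\mathcal F$ and all small $\nu>0$, the ball of radius $\nu$ about $p$ contains an open ball of radius $\omega\nu$ that misses $\mathcal F$. A countable union of porous sets is *$\sigma$-porous*, and is meagre.

LEMMA 2.5. *Under (A), every test with $L\subset T(\ell_2)\times\mathbf R$ has a porous failure set.*

PROOF. Since $\|x_i\|\le1$, we have $M:=\sup\|x_i^*\|\ge1$. Put $\omega=(1-\alpha)/(8M)$. Suppose the test applies to $E=E_p$. Take any $\nu>0$ with

$$\nu\le\min\{1/4,\ \epsilon/2,\ \rho/(n(z)+7\rho)\},$$

and then choose $\mu\in(0,1/8)$ with

$$3\mu\le2\eta\omega\nu,\qquad6\mu\rho<\min_\Sigma J(z;\cdot)-J(z;0,0).\tag{2.7}$$

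We shall find an open ball of radius $\omega\nu$, contained in $\{\|q\|<\nu\}$, such that $E_{p+q}$ passes for every $q$ in it.

*Step 1: the lifted problem.* The space $Y=\ell_2\times\ell_1\times\mathbf R$, normed by $\|(a,b,r)\|^2=|a|^2+\|b\|_1^2+r^2$, has the RNP. The map $\Pi(a,b,r)=(Ta+\sum b_ix_i,\,r)$ satisfies $n(y)=\inf\{\|w\|:\Pi w=y\}$. Define

$$F(w)=\phi(\|w\|)+\min\{\psi(k,\tau):(k,\tau)\in K,\ z+k-\tau e-\Pi w\in E\},$$

with $\min\emptyset=+\infty$. Then $F$ is proper and $F-\|\cdot\|$ is bounded below. Compactness of $K$ makes $F$ lower semicontinuous.

Theorem 2.2(a) gives $f=(f_1,f_2,f_3)\in Y^*$ with $\|f\|<\mu$ such that $F+f$ has a minimizer $w=(a,b,r)$. Let $(k,\tau)$ attain the minimum defining $F(w)$, and put $c=z+k-\tau e-\Pi w\in E$.

Since $d_E(z+k-\tau e)<3\rho$, some vector of norm less than $3\rho$ is feasible with the same $(k,\tau)$. Comparison with it gives $(1-\mu)\|w\|<3\rho(1+\mu)+\delta$. Hence

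$$\|w\|<5\rho,\qquad n(c-z)<7\rho .$$

Next compare with vectors feasible for $(0,0)$ whose norms tend to $d_E(z)$. This gives $J(z;k,\tau)\le F(w)\le J(z;0,0)+6\mu\rho$. By (2.7), $(k,\tau)\notin\Sigma$.

Write $\Phi=\phi(\|w\|)\ge\delta$ and

$$\bar a=a/\Phi+f_1,\qquad\beta=-(r/\Phi+f_3)\le2 .$$

Two variations leave $c$ unchanged. We may increase $\tau$ and decrease $r$ by the same small amount. We may also add a small multiple of $k'=(Ta',r')\in L$ to $k$, and the same multiple of $(a',0,r')$ to $w$. Minimality yields

$$\beta\ge\eta,\qquad|\langle\bar a,a'\rangle-\beta r'-\chi(k')|\le\epsilon n(k')\quad\text{for }k'=(Ta',r')\in L.\tag{2.8}$$

*Step 2: a local inequality for $E$.* Choose $j$ with $b_j\ne0$, or any $j$ if $b=0$. Changing the signs of $x_j$, $x_j^*$, $b_j$ and $f_{2,j}$ if necessary, assume $b_j\ge0$. For $w'=(a',b',r')\in Y$ write

$$m=\sum_{i\ne j}|b'_i|,\qquad\sigma=b_j'+m .$$

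If $b=0$ or $|b'_j|\le b_j$, then $\|b+b'\|_1^2\le\|b\|_1^2+2\|b\|_1\sigma+\|b'\|_1^2$. Also $f_2(b')\le f_{2,j}\sigma+2\mu m$.

If $c-\Pi w'\in E$, then $w+w'$ is feasible with $(k,\tau)$. Minimality and concavity of the square root give

$$0\le\frac{\|w+w'\|^2-\|w\|^2}{2\Phi}+f(w').$$

Put $\bar s=\|b\|_1/\Phi+f_{2,j}$. It follows that every sufficiently small $w'$ with $c-\Pi w'\in E$ satisfies

$$0\le\langle\bar a,a'\rangle+\bar s\sigma-\beta r'+2\mu m+\|w'\|^2/(2\delta).\tag{2.9}$$

*Step 3: the tilt.* Let $\|q-\nu x_j^*/(2M)\|<\omega\nu$. Then $\|q\|<\nu$, and $|q(x_i)|\le q(x_j)-2\omega\nu$ for $i\ne j$. By (2.7) and $\beta\ge\eta$,

$$\beta\sum b'_iq(x_i)\le\beta q(x_j)\sigma-3\mu m.\tag{2.10}$$

The shear $(x,s)\mapsto(x,s+q(x))$ maps $E$ onto $E'=E_{p+q}$. It sends $c$ to a point $c'$ with $n(c'-c)\le\nu\, n(c)\le\rho$, so $n(c'-z)<8\rho$. Set

$$a_q=\bar a+\beta T^*q,\qquad s_q=\bar s+\beta q(x_j),\qquad\Lambda=\langle a_q,a'\rangle+s_q\sigma-\beta r'.$$

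Suppose $c'-\Pi w'\in E'$, and let $h=Ta'+\sum b_i'x_i$. The vector $w''=(a',b',r'-q(h))$ satisfies $c-\Pi w''\in E$ and $\|w''\|\le2\|w'\|$. Apply (2.9) to $w''$ and use (2.10). We obtain

$$\mu m\le\Lambda+2\|w'\|^2/\delta\quad\text{for all small }w'\text{ with }c'-\Pi w'\in E'.\tag{2.11}$$

*Step 4: a ball touching $E'$.* Let $u_j$ be the $j$th unit vector of $\ell_1$. Put

$$w_q=(a_q,s_qu_j,-\beta),\qquad R=\|w_q\|,\qquad v=\Pi w_q .$$

By (2.2) and the triangle inequality, $0<\beta\le R\le\|w\|/\Phi+\|f\|+\beta\|q\|\le2$. We claim that for small $\theta>0$, the open ball with centre $c'+\theta v$ and radius $\theta R$ misses $E'$.

A point of this ball has the form $c'-\Pi w'$ with $\|\theta w_q+w'\|<\theta R$. In particular $m\le\|w'\|<4\theta$. Since $\|\theta s_qu_j+b'\|_1\ge|\theta s_q+\sigma|$, expanding the squares gives

$$2\theta\Lambda+D<0,\qquad\text{where }D=|a'|^2+\sigma^2+r'^2 .$$

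Moreover $\|b'\|_1\le|\sigma|+2m$, so $\|w'\|^2\le2D+8m^2$. If the point lay in $E'$, then (2.11) would give

$$\mu m<\Big(\frac4\delta-\frac1{2\theta}\Big)D+\frac{64\theta}{\delta}\,m .$$

This is impossible once $\theta\le\mu\delta/64$, and the claim follows.

Now $\theta R\le d_{E'}(c'+\theta v)\le n(\theta v)\le\theta R$. So $n(v)=R$, and $\theta v$ is perpendicular to $E'$ at $c'$. Let $\xi=R\nabla n(v)\in PN_{E'}(c')$, so that $\|\xi\|\le2$. The inequality

$$n(v+(Ta',r'))^2\le\|w_q+(a',0,r')\|^2$$

is an equality at $(a',r')=0$. Differentiating there gives $\xi(Ta',r')=\langle a_q,a'\rangle-\beta r'$. Hence $\xi(e)=-\beta<0$, and (2.8) yields $\|\xi|_L-\chi\|\le\epsilon+\beta\|q\|\le2\epsilon$. Thus $E_{p+q}$ passes the test. ∎

In a separable space, countably many tests detect all approximate normals at all points of the graph.

THEOREM 2.6. *Assume (A), (B) or (C). There is a set $\mathcal E\subset X^*$, respectively $\sigma$-porous, meagre or empty, with the following property. Let $p\notin\mathcal E$ and $E=E_p$, and let $z_0\in Z$ lie on the graph of $V+p$. Then every $\xi_0\in\partial_ad_E(z_0)$ is the weak\* limit of a sequence of non-horizontal normals $\xi_i\in PN_E(c_i)$ with $c_i\to z_0$.*

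PROOF. Under (C), admit all tests. Under (A) or (B), fix an increasing sequence of finite-dimensional subspaces with dense union in $Z$, lying in $T(\ell_2)\times\mathbf R$ in case (A). Admit the tests in which $L$ is one of these subspaces, $z$ and $\chi$ come from fixed countable dense sets, and the five numbers are rational. Let $\mathcal E$ be the union of the failure sets of the admitted tests. Lemmas 2.4 and 2.5 show that it has the stated size.

Take $p,z_0,\xi_0$ as in the statement and write $d=d_E$. Fix an admitted $L$ and rationals $\epsilon,\rho\in(0,1)$. Since $z_0-\rho e\notin E$, the number $\kappa=d(z_0-\rho e)$ lies in $(0,\rho]$. Choose an admitted $\chi$ with $\|\chi-\xi_0|_L\|<\epsilon/3$; then $\|\chi\|<2$. Choose $z_1$ with $n(z_1-z_0)<\kappa/8$ and a rational $t\in(0,\kappa/8)$ such that (1.1) holds for $\xi_0$ with $\epsilon/3$ in place of $\epsilon$. We claim that

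$$d(z_1+k-\tau e)+\epsilon n(k)-\chi(k)\ge d(z_1)+\epsilon t/3\qquad\text{on }\Sigma.\tag{2.12}$$

If $n(k)=t$, this follows from (1.1), because $d(z_1+k-\tau e)\ge d(z_1+k)$ for an epigraph. If $\tau=\rho$, the left side is at least $\kappa-\kappa/8-3t>\kappa/2$, while the right side is less than $\kappa/4$.

By (2.12), condition (2.3) holds for all sufficiently small $\delta,\eta$ and all $z$ sufficiently near $z_1$. So an admitted test with $n(z-z_0)<\rho$ applies to $E$, and $E$ passes it. We obtain a non-horizontal $\xi\in PN_E(c)$ with

$$\|\xi\|\le2,\qquad n(c-z_0)<9\rho,\qquad\|(\xi-\xi_0)|_L\|<3\epsilon .$$

Let $A_i$ be the set of non-horizontal proximal normals of norm at most $2$ at points within $1/i$ of $z_0$. We have shown that $\xi_0$ is in the weak\* closure of every $A_i$. If $X$ is separable, bounded subsets of $Z^*$ are weak\* metrizable, and we can choose $\xi_i\in A_i$ converging to $\xi_0$.

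If $X$ is reflexive, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. Take such a sequence for $\xi_0$ in each $A_i$. Together they lie in a bounded part of a separable reflexive subspace, where the weak topology is metrizable, and the same choice is possible. ∎

REMARK. Theorem 2.6 takes the place of [12, Theorem 2.4]. That result approximates horizontal proximal normals in norm. Ours gives only weak\* approximation, which is all that the formula requires.

DEFINITION 2.7. *Let $W$ be lower semicontinuous and finite at $x$. A proximal subgradient of $W$ at $x$ is a functional $\zeta$ with $(\zeta,-1)\in PN_{\operatorname{epi}W}(x,W(x))$. Consider all sequences of proximal subgradients $\zeta_i$ at points $y_i\to x$ with $W(y_i)\to W(x)$. The set $\hat\partial W(x)$ consists of the weak\* limits of such sequences. The set $\hat\partial^\infty W(x)$ consists of the weak\* limits of the sequences $\lambda_i\zeta_i$ with $\lambda_i\to0^+$.*

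Write $\hat N_E(z_0)$ for the set of weak\* limits of sequences $\xi_i\in PN_E(c_i)$, horizontal or not, with $c_i\to z_0$.

THEOREM 2.8 (proximal subgradient formula). *Let $X$ have a smooth norm and satisfy (A), (B) or (C). Let $V:X\to\mathbf R\cup\{\pm\infty\}$ be lower semicontinuous. There is a set $\mathcal E\subset X^*$, respectively $\sigma$-porous, meagre or empty, such that the following holds for every $p\notin\mathcal E$ and every $x$ with $V(x)\in\mathbf R$. With $W=V+p$, $E=\operatorname{epi}W$ and $z_0=(x,W(x))$, one has $\hat N_E(z_0)=\tilde N_E(z_0)$ and*

$$\partial V(x)+p=\overline{\mathrm{co}}^{\,*}\big[\hat\partial W(x)+\hat\partial^\infty W(x)\big].\tag{2.13}$$

*If $\operatorname{co}\hat N_E(z_0)$ is weak\* closed, then*

$$\partial V(x)+p=\operatorname{co}\big[\hat\partial W(x)+\hat\partial^\infty W(x)\big],\qquad\partial^\infty V(x)=\operatorname{co}\hat\partial^\infty W(x).$$

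*Under (B) or (C), the inclusion $\subset$ in (2.13) holds without smoothness of the norm.*

PROOF. Take $\mathcal E$ from Theorem 2.6. The weak\* limits of sequences of non-horizontal proximal normals at points tending to $z_0$ form the cone

$$\Gamma=\{\beta(\zeta,-1):\beta>0,\ \zeta\in\hat\partial W(x)\}\ \cup\ \big(\hat\partial^\infty W(x)\times\{0\}\big).$$

Theorem 2.6 gives $0\in\tilde N_E(z_0)\subset\Gamma\subset\hat N_E(z_0)$, whether or not the norm is smooth.

Suppose the norm is smooth, $v$ is perpendicular to $E$ at $c$, and $0\le\lambda\le1$. On each finite-dimensional subspace,

$$d_E(c+k)\ge\lambda\big(n(v)-n(v-k)\big)=\lambda\nabla n(v)(k)+o(n(k)).$$

By (1.1), weak\* limits of such functionals $\lambda\nabla n(v)$, at points tending to $z_0$, belong to $\partial_ad_E(z_0)$. Weak\* convergent sequences are bounded, so scaling gives $\hat N_E(z_0)\subset\tilde N_E(z_0)$. The three cones therefore coincide.

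By (1.2), $N_E(z_0)\subset\overline{\mathrm{co}}^{\,*}\Gamma$ for any norm, with equality for a smooth one. Put $H=\operatorname{co}[\hat\partial W(x)+\hat\partial^\infty W(x)]$. Since $\hat\partial^\infty W(x)$ is a cone containing $0$,

$$\operatorname{co}\Gamma=\{\beta(\zeta,-1):\beta>0,\ \zeta\in H\}\ \cup\ \big(\operatorname{co}\hat\partial^\infty W(x)\times\{0\}\big).$$

A net in this set converging to $(\zeta,-1)$ is eventually of the first form, with $\beta\to1$. Hence $(\zeta,-1)\in\overline{\mathrm{co}}^{\,*}\Gamma$ exactly when $\zeta$ lies in the weak\* closure of $H$. All the assertions now follow from (1.3). ∎

Locally uniformly convex norms are Kadec, and in the dual of a reflexive space the weak\* and norm closures of a convex set agree. So case (C) with $p=0$ contains [12, Theorem 2.6]. We end by showing that the restrictions in cases (A) and (B) are needed.

PROPOSITION 2.9. (a) *If $X$ is not reflexive, then for any equivalent norm there is $V\in X^*$ for which (2.13) fails everywhere with $p=0$.*

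(b) *If $X$ is separable and lacks the RNP, then it has an equivalent smooth norm for which (2.13), with $V=0$, fails everywhere for a residual set of $p$.*

(c) *The nonseparable space $X=\ell_1\times\ell_2(\mathbf R)$ has the RNP. Under any equivalent norm it carries a lower semicontinuous $V$ such that, for every $p$, (2.13) fails at some point.*

PROOF. Suppose $W$ agrees near $x$ with a functional $q$ that does not attain its norm. A perpendicular to $\operatorname{epi}W$ at a point near $(x,W(x))$ would, after shortening, be perpendicular to the half-space $\operatorname{epi}q$. Then $(q,-1)$, and hence $q$, would attain its norm. So $\hat\partial W(x)=\emptyset$, although $\partial W(x)=\{q\}$. James's theorem now gives (a).

For (c), fix such a $q$. Since $X^*$ has the cardinality of $\mathbf R$, there is a $3$-separated family $(y_p)_{p\in X^*}$ in $X$. Let $V=q-p$ on the closed unit ball about $y_p$, and $V=+\infty$ off these balls. Then $V$ is lower semicontinuous, and $V+p=q$ near $y_p$.

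For (b), let $B$ be the unit ball of the original norm, in which we measure all distances. There are a nonempty bounded closed convex set $C$ and $\epsilon>0$ such that every slice of $C$ has diameter greater than $3\epsilon$ [7]. Take $T:\ell_2\to X$ bounded with dense range, and let $B'$ be the closure of $B+C-C+T(B_{\ell_2})$. This is the unit ball of an equivalent norm, which is smooth because its dual norm is strictly convex. Every slice of $B'$ contains a translate of a slice of $C$.

It suffices to show that the functionals attaining their supremum on $B'$ form a meagre set. The argument is due to Bourgain and Stegall (see [7]). Cover $B'$ by countably many nonempty sets $D_i=B'\cap(y_i+\epsilon B)$. Each attaining functional lies in one of the closed sets $\{p:\sup_{D_i}p=\sup_{B'}p\}$. Suppose one of these contains a closed ball of radius $s>0$ about $p$. For $y\in B'$ and $\|f\|\le1$,

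$$p(y)+sf(y)\le\sup_{D_i}(p+sf)\le\sup_{B'}p+s\big(f(y_i)+\epsilon\big).$$

So the slice $\{y\in B':p(y)>\sup_{B'}p-s\epsilon/2\}$ lies within $3\epsilon/2$ of $y_i$. Its diameter is then at most $3\epsilon$, a contradiction. ∎
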